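# Tight Bounds on the Facets of the Single Commodity Highway Pricing Polyhedron with Triangle and Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

We study the convex hull of feasible solutions of the single commodity highway pricing problem in which the $n$ entry-exit tolls obey triangle and monotonicity constraints. Without these constraints, Heilporn, Labbé, Marcotte, and Savard described the hull by $2^{O(n)}$ inequalities, each containing at most one toll. With them, we show that on an explicit family of almost uniform highways the hull has $2^{\Omega(n^2)}$ facets, and that some facet has two toll coefficients in ratio $2^{\Omega(n^2)}$. Both exponents are optimal up to constant factors. On the same highways, every linear extended formulation needs $\Omega(n^2)$ inequalities.

**Keywords:** network pricing; facets; extended formulations; lower bounds

## 1. INTRODUCTION

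In the Network Pricing Problem (NPP) of Labbé et al. [14], an authority chooses tolls and users respond by taking cheapest paths. This article concerns the highway version that Heilporn et al. [12] call the Constrained Complete Toll NPP, with a single commodity.

The highway has nodes $1,\dots,m$ and toll arcs $\mathcal A=\{(i,j):i<j\}$, so that $n=|\mathcal A|=m(m-1)/2$. The user takes either a toll free path of cost $c_{od}$, or a path through one arc $a$, with fixed cost $c_a$ and toll $t_a$. As in [12], we assume that $M_a=c_{od}-c_a\ge0$, and we write $M_{\max}=\max_aM_a$. With $x_a$ indicating the chosen arc and $p_a$ the revenue on it, the constraints on $(t;p;x)\in\mathbb R^n_+\times\mathbb R^n_+\times\{0,1\}^n$ are

$$t_{ij}\le t_{ik}+t_{kj}\qquad i<k<j\tag{1}$$

$$t_{ij}\le t_{i'j'}\qquad i'\le i<j\le j'\tag{2}$$

$$\sum_{a\in\mathcal A}x_a\le1\tag{3}$$

$$t_a\ge M_a-\sum_{b\in\mathcal A}(M_bx_b-p_b)\qquad a\in\mathcal A\tag{4}$$

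$$p_a\le M_ax_a,\quad p_a\le t_a\qquad a\in\mathcal A\tag{5}$$

$$t_a-p_a\le M_{\max}(1-x_a)\qquad a\in\mathcal A.\tag{6}$$

Here (1) and (2) are the Triangle and Monotonicity inequalities, and (4) is the Shortest Path constraint, rearranged.

The polyhedron $\mathcal P^C$ of [12] is the convex hull of the solutions of (1)–(5). Constraint (6) is omitted from that definition, but it belongs to the full model, and the Strengthened Monotonicity inequalities of [12] rely on it. We therefore also consider the hull $\mathcal P^C_*$ of the solutions of (1)–(6). A polyhedron $P$ is *admissible* if $\mathcal P^C_*\subseteq P\subseteq\mathcal P^C$. Our lower bounds hold for every admissible polyhedron.

When (1) and (2) are dropped, the hull has a complete description by $2^{O(n)}$ inequalities with at most one toll each [12, Proposition 12]. For $\mathcal P^C$, the same article gives several families of inequalities, each involving at most three tolls with coefficients $\pm1$, but no complete description. Later work obtained facets for two commodities [13] and a Dantzig–Wolfe reformulation [9]. We know of no earlier result showing that $\mathcal P^C$ needs other toll coefficients, or more than $2^{O(n)}$ inequalities.

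Outside pricing, the closest result is due to Conforti et al. [5]. They construct two polytopes in dimension $d$, with polynomially many facets, whose convex hull has $d^{\Omega(d)}$ facets. Universality theorems are known for traveling salesman polytopes [3] and transportation polytopes [7]. The metric cone, which resembles the cone defined by (1), has only $2^{O(n)}$ faces (Graham et al. [11]; see also Cizma and Linial [4]).

Our purpose is to determine what a complete description of $\mathcal P^C$ must contain. Section 2 introduces a highway $H_m$ whose segments all have the same length, except for one that is a unit longer. Section 3 bounds the number of facets and their integer toll coefficients by $2^{O(n^2)}$, for all costs. Section 4 shows how $H_m$ simulates systems of linear inequalities. In Section 5 we deduce that, for large $m$, both bounds are attained on $H_m$ up to the constant in the exponent, and that extended formulations need $\Omega(n^2)$ inequalities. We also prove a universality result for dominants of polytopes that have small extended formulations in the unit cube with small integer data.

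## 2. THE SINGLE COMMODITY POLYHEDRON

Let $T$ be the cone of nonnegative vectors satisfying (1) and (2), and let

$$Q(u)=\{t\in T:\ t_a\ge M_a-u\ \ \forall a\in\mathcal A\}.$$

We call $t_a\ge M_a-u$ the *lower bound* of arc $a$.

The solutions of (1)–(5) form $n+1$ convex *pieces*, one for each choice of the user. The piece of arc $b$ consists of the points $(t;(M_b-u)\mathbf e_b;\mathbf e_b)$ with $0\le u\le M_b$ and $t\in Q(u)$. The toll free piece consists of the points $(t;\mathbf 0;\mathbf 0)$ with $t\in Q(0)$. Constraint (6) adds $t\le M_{\max}\mathbf 1$ to every piece, and $t_b=M_b-u$ to the piece of $b$. In both models the nonempty pieces have a common recession cone, so both hulls are polyhedra.

**Proposition 1.** *Let $b_0,\dots,b_J$ be distinct arcs, let $0\le u_l\le M_{b_l}$, and set*

$$\bar x=\frac1{J+1}\sum_{l=0}^J\mathbf e_{b_l},\qquad \bar p=\frac1{J+1}\sum_{l=0}^J(M_{b_l}-u_l)\mathbf e_{b_l}.$$

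*If $(t;\bar p;\bar x)\in\mathcal P^C$, then $t$ is the mean of points $t^l\in Q(u_l)$. Conversely, if $t$ is such a mean, with $t^l_{b_l}=M_{b_l}-u_l$ and $t^l\le M_{\max}\mathbf 1$ for all $l$, then $(t;\bar p;\bar x)\in\mathcal P^C_*$.*

**Proof.** A point of $\mathcal P^C$ is a convex combination of one point from each piece. The vector $\bar x$ determines the weights, and $\bar p$ then determines $u$ in each piece that is used. The converse follows from the description of the pieces. ■

The instance $H_m$ is defined as follows. Let $U=m^4$. The nodes lie at positions $s_1<\dots<s_m$, where

$$s_{i+1}-s_i=\begin{cases}U+1&\text{if } i=\lfloor m/2\rfloor,\\ U&\text{otherwise.}\end{cases}$$

The user travels from $s_1$ to $s_m$. The fixed cost per unit length is $1$ on the highway and $2$ on a parallel toll free road. Hence

$$M_{ij}=s_j-s_i .$$

All costs are integers of size $O(m^5)$. The preprocessing of [12, Section 5.1] removes the arcs in the reverse direction and none of the arcs of $\mathcal A$.

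## 3. UPPER BOUNDS

**Proposition 2.** *For all costs with $M_a\ge0$, the polyhedra $\mathcal P^C$ and $\mathcal P^C_*$ have the following properties.*

*i. They have $2^{O(n^2)}$ faces.*

*ii. They have extended formulations with $O(n^2)$ variables and $O(n^{5/2})$ inequalities.*

*iii. Each facet is defined by an inequality whose toll coefficients are integers of absolute value $2^{O(n^2)}$.*

**Proof.**

i. We use a standard volume argument. In the coordinates $(t,u)$, a nonempty piece is a pointed polyhedron in $\mathbb R^d$, $d=n+1$, whose constraint rows are integer vectors of $\ell_1$-norm at most $3$. Triangulate the normal cone of each vertex, using the rows tight at that vertex. The resulting simplicial cones have disjoint interiors.

The generators of each cone span, with the origin, a simplex of volume at least $1/d!$. These simplices lie in an $\ell_1$-ball of volume $6^d/d!$, so there are at most $6^d$ cones.

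An objective that exposes a given face is a positive combination of some generators of one cone. The face is then the set on which these rows are tight. Thus a piece has at most $12^d$ nonempty faces. A face of the hull is the convex hull of the faces that it induces on the pieces, which gives at most $(12^{n+1}+1)^{n+1}$ faces.

ii. Put $M_0=p_0=0$ and $x_0=1-\sum_ax_a$. The formulation of Balas [1] for $\mathcal P^C$ consists of $t=\sum_bt^b$ and

$$t^b\in T,\quad t^b_a\ge(M_a-M_b)x_b+p_b,\quad 0\le p_b\le M_bx_b,\quad x_b\ge0,$$

for $a\in\mathcal A$ and $b\in\mathcal A\cup\{0\}$. For $\mathcal P^C_*$, add $t^b_a\le M_{\max}x_b$ and, for $b\neq0$, $t^b_b\le p_b$.

iii. Each facet arises from an extreme ray of the cone of multipliers that cancel the variables $t^b$. By Cramer's rule, these multipliers can be taken to be signed minors of the matrix of the $t^b$. The toll coefficients are, up to sign, the multipliers of the equations $t=\sum_bt^b$.

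The matrix has entries $0,\pm1$ and $n(n+1)$ columns. The $n$ equations have $n+1$ nonzero entries each, and the other rows have at most three. Hadamard's inequality bounds every minor by $3^{n(n+1)/2}(n+1)^{n/2}$. ■

## 4. LINEAR SYSTEMS ON A HIGHWAY

Consider an integer system with a real parameter $\theta$, and its solution set

$$R(\theta)=\{z:\ Az\ge b+\theta b'\}.$$

The system has *length* $L$ and *width* $W\ge1$ if its variables and rows are divided into stages $1,\dots,L$ so that:

- a row of stage $r$ contains only variables of stages $r$ and $r+1$;
- each stage has at most $W$ variables;
- the entries of $(A,b,b')$ in the rows of each stage have absolute sum at most $W$.

Some variables $w_1,\dots,w_K$ are designated as *outputs*. We require that their coefficients in $A$ be $0$ or $1$, and that no row contain two outputs. The other variables are *hidden*.

**Proposition 3.** *There is an absolute constant $C$ with the following property. Take a system of length $L$ and width $W$, an integer $m\ge CW\sqrt L$, and numbers $\theta_0,\dots,\theta_J\in[0,m^2]$ with $J<m^2/9$. Then on $H_m$ there are distinct arcs $a_1,\dots,a_K$, vectors $\bar p,\bar x$, and an affine map $\tau$ from vectors $z$ to toll vectors such that:*

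*i. raising $w_k$ by one adds $\mathbf e_{a_k}$ to $\tau(z)$;*

*ii. if $(\tau(z);\bar p;\bar x)\in\mathcal P^C$, then $z$ is the mean of points $z^l\in R(\theta_l)$, $l=0,\dots,J$;*

*iii. if $z$ is such a mean and $\|z^l\|_\infty\le m^2$ for all $l$, then $(\tau(z);\bar p;\bar x)\in\mathcal P^C_*$.*

The square root is what leads to tight bounds: a system of constant width may have a number of stages proportional to the number of arcs. The proof occupies the rest of this section.

### 4.1. From Inequalities to Triangles

We represent variables by loops and rows by disks, as in the presentation complex of a group. Ding et al. [8] have also used two-dimensional complexes to encode linear equations.

Delete any zero rows, and make the system homogeneous as follows. Add variables $\zeta^0_r,\zeta^1_r$ to each stage $r$. In the rows of that stage, replace $\theta$ by $\zeta_r^0$ and the constant $1$ by $\zeta^1_r-\zeta^0_r$. For $\nu\in\{0,1\}$, add the row $\zeta^\nu_1\ge0$ and the equations $\zeta^\nu_r=\zeta^\nu_{r+1}$, each written as two rows.

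The resulting system $\hat A\hat z\ge0$ has width $O(W)$, and each row has absolute sum at most $2W$. For $\theta\ge0$, its solutions with $\zeta^0_1=\theta$ and $\zeta^1_1=\theta+1$ correspond exactly to $R(\theta)$.

Take a path $o_1\dots o_L$. For each variable $v$ of stage $r$, attach an oriented 3-cycle $Z_v$ at $o_r$, using two new vertices. For each row $\mu$ of stage $r$, form a closed walk $\Gamma_\mu$ from $o_r$ that runs $\hat A_{\mu v}$ times around each $Z_v$, backwards if the coefficient is negative. It steps to $o_{r+1}$ and back once, if necessary.

Attach a triangulated disk along each walk. If the walk is $y_1\dots y_\ell$, use new vertices $y'_1,\dots,y'_\ell,y^*$ and the triangles

$$y_hy_{h+1}y'_h,\qquad y_{h+1}y'_hy'_{h+1},\qquad y'_hy'_{h+1}y^*,$$

with indices modulo $\ell$. Boundary edges may be repeated, but all interior edges and triangles are distinct.

Let $\mathcal X$ be the barycentric subdivision of this complex. Its vertices lie in *layers* 1, 2, and 3, according as they represent vertices, edges, or triangles. Adjacent vertices lie in different layers, and any three pairwise adjacent vertices form a triangle. From now on, all walks and disks are subdivided. Let $e_v$ be the first edge of $Z_v$; it leads from $o_r$ to layer 2.

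In each disk we *mark* one triangle. If the row contains an output $v$, we mark the triangle on $e_v$. Otherwise we mark the triangle on the first step of the walk. Write $o=o_1$, and denote the marked triangle of the row $\zeta^\nu_1\ge0$ by $(o,k_\nu,j_\nu)$.

Let $\omega$ be any function on the edges of $\mathcal X$. The value $\omega(\Gamma)$ of a walk is the sum of $\omega$ over its steps to a higher layer, minus the sum over its steps to a lower layer. The *slack* of a triangle $(i,k,j)$, listed by layer, is $\omega_{ik}+\omega_{kj}-\omega_{ij}$.

When the oriented boundaries of all triangles of a disk are added, the interior edges cancel. The marked triangle has positive sign, because the walk traverses its boundary edge from layer 1 to layer 2. Hence, if all unmarked triangles have slack zero,

$$\omega(\text{boundary of the marked triangle of }\mu)=\omega(\Gamma_\mu)=\sum_v\hat A_{\mu v}\,\omega(Z_v),\tag{7}$$

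and the left-hand side is the slack of that triangle.

We now define a particular $\omega$, depending linearly on $\hat z$. Put $\omega(e_v)=\hat z_v$, and put $\omega=0$ on the other edges of the path and the loops. In each disk, choose a spanning tree of the adjacency graph of its triangles across interior edges, rooted at the marked triangle. Put $\omega=0$ on the interior edges not crossed by the tree. Working from the leaves, choose the value on the edge between each triangle and its parent so that the triangle has slack zero.

The value chosen on such an edge is a signed sum of the boundary values in the subtree below it. In particular, a boundary value on the marked triangle affects no interior edge of that disk. We obtain:

- **(W1)** $\omega(Z_v)=\hat z_v$. Unmarked triangles have slack zero, and the marked triangle of $\mu$ has slack $(\hat A\hat z)_\mu$.
- **(W2)** $\|\omega\|_\infty\le2W\|\hat z\|_\infty$.
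- **(W3)** An output $v$ affects only $\omega(e_v)$. Moreover $\omega_{ok_\nu}=\zeta_1^\nu$, and $\omega$ vanishes on all edges at $j_0$ and $j_1$.

### 4.2. Folding the Complex

The complex has $O(WL)$ vertices, which we map to $O(W\sqrt L)$ nodes. The idea of indexing triangles by three-term progressions goes back to Ruzsa and Szemerédi [15].

Let *block* $r$ consist of $o_r$, the midpoint of $o_ro_{r+1}$ if $r<L$, the vertices on the loops of stage $r$, and the interior vertices of the disks of stage $r$. Each block has $O(W)$ vertices, which we number. Every edge and triangle of $\mathcal X$ lies within one block or two consecutive blocks.

Let $q=\lceil\sqrt L\rceil$ and

$$S=\{\gamma\in\{0,\dots,q\}^3:\ |\gamma_1-2\gamma_2+\gamma_3|\le1\}.$$

There are distinct points $\gamma^1=\mathbf 0,\gamma^2,\dots,\gamma^L$ of $S$ such that consecutive points differ by one in a single coordinate. To find them, let $(\gamma_1,\gamma_3)$ sweep the square grid row by row in alternating directions. Just before a step that would leave $S$, change $\gamma_2$ by one, with the same sign as that step.

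Map a vertex of block $r$ and layer $\kappa$ to the *node*

$$(\kappa,\ \gamma^r_\kappa,\ \gamma^r\bmod 7,\ \text{number of the vertex in its block}).$$

We call $\gamma^r_\kappa$ the *height* of the node. As an exception, each vertex of block 1 receives a node of its own, of height zero, and keeps its name. There are $O(W\sqrt L)$ nodes. The map has three properties:

- **(F1)** The heights of each triangle of $\mathcal X$ form a point of $S$.
- **(F2)** Distinct edges have distinct images.
- **(F3)** If three nodes are pairwise joined by images of edges, and their heights form a point of $S$, then they are the image of a triangle.

To prove these, consider an edge or a triangle. The points $\gamma^r$ of its blocks differ in at most one coordinate $\kappa$. Choose the block of its vertex in layer $\kappa$ if there is one, and either block otherwise. The point of this block has the heights of all the vertices as its corresponding coordinates. This proves (F1).

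Next fix $\gamma\in S$, and consider all edges whose two heights agree with the corresponding coordinates of $\gamma$. Two points of $S$ that agree in two coordinates differ by at most $2$ in the third. So the blocks of all ends of these edges have their points within $\ell_\infty$-distance $3$ of $\gamma$. Such points are distinct modulo $7$, and the map is therefore injective on these ends. This gives (F2). It also shows that the three edges in (F3) join three pairwise adjacent vertices, which form a triangle.

### 4.3. The Tolls

Arrange the nodes by layer, with $k_0,k_1$ last in layer 2. Insert a new node $k'_\nu$, called a *twin*, immediately after $k_\nu$. Add *spare* nodes of height zero at the beginning of layer 1 and at the end of layer 3, so that there are $m$ nodes and $k_1$ is node $\lfloor m/2\rfloor$. This identifies our nodes with those of $H_m$, and

$$s_{k'_\nu}-s_{k_\nu}=U+\nu.$$

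Nodes other than twins are *main* nodes. A *spare arc* leads from a spare node of layer 1 to a spare node of layer 3.

Let $D=4W(m^2+1)$. If $C$ is large enough, each outer layer has at least $m/3$ spare nodes, and

$$U\ge D(q^2+9).\tag{8}$$

Given $(z,\theta)$, put $u=U-\theta$. Extend $z$ to $\hat z$ by $\zeta_r^\nu=\theta+\nu$, and take $\omega$ from Section 4.1. For main nodes, define

$$\chi_i=\begin{cases}-2D& i=o\\ -D& i\text{ spare in layer 1}\\ D& i\text{ spare in layer 3}\\ 2D& i\in\{j_0,j_1\}\\ 0&\text{otherwise,}\end{cases}\qquad \pi_i=\begin{cases}s_i-\chi_i-u& i\text{ in layer 3}\\ s_i-\chi_i&\text{otherwise.}\end{cases}$$

Let $i<j$ be main nodes in different layers, with heights $h$ and $h'$. Put $\sigma_{ij}=(h-h')^2$ if the layers are consecutive, and $\sigma_{ij}=\lceil(h-h')^2/2\rceil$ otherwise. Using (F2), put

$$\rho_{ij}=\begin{cases}2D+\omega(e)&(i,j)\text{ is the image of an edge }e\text{ between consecutive layers}\\ 4D+\omega(e)&(i,j)\text{ is the image of an edge }e\text{ between layers 1 and 3}\\ 2D&(i,j)\text{ is a spare arc}\\ 3D&\text{otherwise,}\end{cases}$$

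and let $\delta_{ij}=D\sigma_{ij}+\rho_{ij}$. For main nodes in the same layer, let $\delta_{ij}=D(q^2+5)$. The toll between two main nodes is

$$t_{ij}=\pi_j-\pi_i+\delta_{ij}.$$

Finally, let $t_{k_\nu k'_\nu}=\theta+\nu$. Every other arc with a twin as an end receives the toll of the arc obtained by replacing each $k'_\nu$ by $k_\nu$. This defines an affine map $t(z,\theta)$.

**Claim.** *If $0\le\theta\le m^2$, $z\in R(\theta)$, and $\|z\|_\infty\le m^2$, then $t(z,\theta)\in Q(u)$.*

By (W2), $|\omega|\le D/2$, so $3D/2\le\delta_{ij}\le D(q^2+5)$. We check the three kinds of constraints.

*Monotonicity.* Between consecutive main nodes, $\pi$ increases by at least $U-4D\ge D(q^2+5)$. This includes the step from $k_1$ into layer 3, where $s$ increases by $2U+1$ and $u\le U$. The tolls between main nodes are therefore monotone and at least $D$. Since $0\le\theta+\nu\le D$, nonnegativity and (2) also hold with the twins.

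*Triangle inequalities.* For main nodes $i<k<j$, we need $\delta_{ij}\le\delta_{ik}+\delta_{kj}$. This is clear if $(i,k)$ or $(k,j)$ lies within a layer. Otherwise the nodes lie in layers 1, 2, 3, with heights $\gamma_1,\gamma_2,\gamma_3$, and

$$\sigma_{ik}+\sigma_{kj}-\sigma_{ij}=\left\lfloor(\gamma_1-2\gamma_2+\gamma_3)^2/2\right\rfloor .$$

If $\gamma\notin S$, this is at least $2$, which suffices because $\rho_{ik}+\rho_{kj}-\rho_{ij}\ge-3D/2$. If $\gamma\in S$, it is zero, and three cases remain.

- If $(i,j)$ is not the image of an edge, then $\rho_{ij}\le3D\le\rho_{ik}+\rho_{kj}$.
- If $(i,k)$ or $(k,j)$ is not the image of an edge, then $\rho_{ij}\le9D/2\le\rho_{ik}+\rho_{kj}$.
- Otherwise the nodes are the image of a triangle, by (F3). The slack of (1) equals the slack of that triangle, which is nonnegative by (W1).

A Triangle inequality involving a twin either repeats one between main nodes or reduces to $t_{k_\nu k'_\nu}\ge0$.

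*Lower bounds.* Consider first main nodes $i<j$. If both or neither lie in layer 3, the lower bound has slack $\delta_{ij}-\chi_j+\chi_i+u\ge u-4D\ge0$. If only $j$ lies in layer 3, the bound reads $\delta_{ij}\ge\chi_j-\chi_i$. It is verified in the following table, whose third and fifth lines use (W3).

| Arc $(i,j)$ | $\chi_j-\chi_i$ | $\delta_{ij}$ |
|---|---|---|
| both ends spare | $2D$ | $=2D$ |
| exactly one end spare | $\le3D$ | $\ge3D$ |
| $(o,j_\nu)$ | $4D$ | $=4D$ |
| other arcs leaving $o$ | $2D$ | $\ge3D$ |
| other arcs entering $j_\nu$ | $2D$ | $\ge2D$, with equality for $i=k_\nu$ |
| all remaining arcs | $0$ | $>0$ |

For an arc $(i,k'_\nu)$ with $i\ne k_\nu$ a main node, the slack is $\delta_{ik_\nu}+\chi_i-(\theta+\nu)$. It is zero for $i=o$, by (W3). For any other $i$ it is positive, since $\delta_{ik_\nu}+\chi_i\ge3D/2$. The bound on $(k_\nu,k'_\nu)$ is tight. An arc leaving $k'_\nu$ has the same toll as the corresponding arc leaving $k_\nu$, and a smaller lower bound. This proves the claim.

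These computations, with (F1) and (W1), also show that the following constraints of $Q(U-\theta)$ hold with equality at $t(z,\theta)$, identically in $z$ and $\theta$:

- **(E1)** the Triangle inequalities on the images of unmarked triangles;
- **(E2)** the inequalities $t_{ok_\nu}\le t_{ok'_\nu}$, and the lower bounds on $(o,k'_\nu)$, $(k_\nu,j_\nu)$, and $(o,j_\nu)$;
- **(E3)** the lower bounds on spare arcs.

### 4.4. Proof of Proposition 3

Choose distinct spare arcs $b_0,\dots,b_J$, put $u_l=U-\theta_l$, and define $\bar p,\bar x$ as in Proposition 1. Let $\bar\theta$ be the mean of the $\theta_l$, and set $\tau(z)=t(z,\bar\theta)$.

Let $a_k$ be the image of the edge $e_{w_k}$. These arcs are distinct by (F2), and none has $k_0$ or $k_1$ as an end. Part i follows from (W3).

For part iii, $\tau(z)$ is the mean of the points $t(z^l,\theta_l)$, which lie in $Q(u_l)$ by the claim. By (E3), the lower bounds on $b_l$ and on $(1,m)$ are tight at these points. Monotonicity then bounds every toll by $M_{1m}=M_{\max}$, and Proposition 1 applies.

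For part ii, Proposition 1 expresses $\tau(z)$ as the mean of points $t^l\in Q(u_l)$. The slack of each constraint in (E1) and (E2) is affine in $(t,u)$, nonnegative at every $(t^l,u_l)$, and zero at their mean. These constraints are therefore tight at every $t^l$.

Regard $t^l$ as a function on the edges of $\mathcal X$, through the folding map, and set $\hat z^l_v=t^l(Z_v)$. By (E1) and (7), $(\hat A\hat z^l)_\mu$ is the slack of a Triangle inequality at $t^l$. Hence $\hat A\hat z^l\ge0$. For the row $\zeta^\nu_1\ge0$, property (E2) gives

$$\zeta_1^\nu=t^l_{ok'_\nu}+t^l_{k_\nu j_\nu}-t^l_{oj_\nu}=s_{k'_\nu}-s_{k_\nu}-u_l=\theta_l+\nu .$$

So $\hat z^l$ corresponds to a point $z^l\in R(\theta_l)$.

It remains to compute the mean of the $\hat z^l_v$, which is the value of $\tau(z)$ on $Z_v$. The terms in $\pi$ cancel on any closed walk. The loop $Z_v$ lies in one block and alternates between layers 1 and 2, so the terms $D\sigma+2D$ cancel as well. What remains is $\omega(Z_v)=\hat z_v$. Thus $z$ is the mean of the $z^l$. ■

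## 5. FACETS

Write $z=(w,h)$, where $h$ collects the hidden variables, and let $\Pi_l$ be the projection of $R(\theta_l)$ on the outputs. Raising an output preserves feasibility, so each nonempty $\Pi_l$ has full dimension. A vector is *parallel* to a convex set if it is parallel to its affine hull.

**Proposition 4.** *In the setting of Proposition 3, suppose that:*

*i. each $R(\theta_l)$ is nonempty and pointed, and its vertices have $\ell_\infty$-norm less than $m^2$;*

*ii. $R(\theta_0)=\Pi_0\times E$ for a polytope $E$;*

*iii. the hidden parts of any two points of the same $R(\theta_l)$ differ by a vector parallel to $E$.*

*Let $\alpha$ be an inner normal of a facet of $\Pi_0+\dots+\Pi_J$. Then every admissible polyhedron $P$ of $H_m$ has a facet defining inequality with coefficients $\alpha_1,\dots,\alpha_K$ on $t_{a_1},\dots,t_{a_K}$. The facet determines these coefficients up to a common factor.*

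**Proof.** Let $F_l$ be the face of $R(\theta_l)$ that minimizes $\alpha w$. It contains a vertex, so it has a relative interior point $z^l$ of norm less than $m^2$. Let $z^*$ be the mean of these points, and consider the section

$$\mathcal Y=\Big\{d\in\mathbb R^K:\ \Big(\tau(z^*)+\sum_kd_k\mathbf e_{a_k};\ \bar p;\ \bar x\Big)\in P\Big\}.$$

By parts i and ii of Proposition 3, $\alpha d\ge0$ on $\mathcal Y$.

Suppose that $\alpha d=0$. The facet exposed by $\alpha$ is the sum of the projections of the $F_l$. Hence $d=\sum_ld^l$, where $(d^l,h^l)$ is parallel to $F_l$ for some $h^l$. The vector $\sum_lh^l$ is parallel to $E$, and $F_0$ is the product of $E$ and a face of $\Pi_0$. We may therefore change $h^0$ so that $\sum_lh^l=0$.

For small $\epsilon>0$, the points $z^l+\epsilon(d^l,h^l)$ lie in $F_l$ and have norm less than $m^2$. By part iii of Proposition 3, $\mathcal Y$ contains $\epsilon d/(J+1)$. Raising outputs shows that $\mathcal Y$ also contains small positive multiples of the unit vectors. Thus $\mathcal Y$ has dimension $K$, and $\alpha d\ge0$ defines one of its facets.

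The set $\mathcal Y$ is described by the restrictions of the equations and facet inequalities of $P$. As it has full dimension, every equation of $P$ has zero coefficients on the $t_{a_k}$. Some facet inequality of $P$ must then restrict to a positive multiple of $\alpha d\ge0$. Both assertions follow. ■

### 5.1. Lower Bounds

**Proposition 5.** *There is an absolute constant $\varepsilon>0$ such that the following holds for all sufficiently large $m$. Let $N=\lfloor\varepsilon n\rfloor$ and $K=2N+2$. There are arcs $a_1,\dots,a_K$ such that every admissible polyhedron of $H_m$ has:*

*i. for every $\beta\in\{0,1,\dots,2^N\}^N$, a facet whose coefficients on $t_{a_1},\dots,t_{a_K}$ are*

$$(4^N,\ 1,\ 0,\ 2\beta_1,\ 0,\ 2\beta_2,\ \dots,\ 0,\ 2\beta_N),$$

*and hence more than $2^{N^2}$ facets;*

*ii. a facet with two positive toll coefficients whose ratio is at least $4^{N^2}$.*

**Proof.** We start from the sawtooth approximation of a parabola, due to Yarotsky [16] and used in integer programming by Beach et al. [2]. Let $\varphi_r$ be the piecewise linear interpolant of $g^2$ on $[0,1]$ at the multiples of $2^{-r}$. It is convex and increasing. We have $\varphi_0(g)=g$ and

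$$4\varphi_r(g)=\varphi_{r-1}(|2g-1|)+4g-1,$$

because both sides agree at the multiples of $2^{-r}$ and are affine between them.

Take variables $g_r,y_r\in[0,1]$ for $r=0,\dots,2N$. Impose $y_0\ge g_0$ and, for $r\ge1$,

$$g_{r-1}\ge2g_r-1,\qquad g_{r-1}\ge1-2g_r,\qquad 4y_r\ge y_{r-1}+4g_r-1 .\tag{9}$$

By induction, $y_r\ge\varphi_r(g_r)$. Equality is attainable for every value of $g_{2N}$, by taking $g_{r-1}=|2g_r-1|$ throughout. Write $g=g_{2N}$, $y=y_{2N}$, and $\varphi=\varphi_{2N}$. The slopes of $\varphi$ are the numbers $s/4^N$ with $s$ odd and $0<s<2\cdot4^N$.

Add counters $\lambda_1,\dots,\lambda_K$, with $\lambda_K=\theta$ and $\lambda_k=\lambda_{k+1}-1$. Add outputs $w_1,\dots,w_K$, with

$$w_k\ge\lambda_k,\qquad w_k\ge y\ \ (k\text{ odd}),\qquad w_k\ge1-g\ \ (k\text{ even}).\tag{10}$$

Give each pair $(g_r,y_r)$ a stage. Then give each pair $(\lambda_k,w_k)$ a stage, which also contains copies of $g$ and $y$, set equal to those of the preceding stage and used in (10). The system has length $4N+3$ and constant width.

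Take $J=K$ and $\theta_l=K-l$. If $\varepsilon$ is small enough and $m$ is large, Proposition 3 applies.

In $R(\theta_l)$ we have $\lambda_k=k-l$. For $l=0$, the constraints $w_k\ge k$ imply the other constraints in (10), so $R(\theta_0)$ is a product $\Pi_0\times E$. The hidden parts of $R(\theta_l)$ form a translate of $E$. All vertices have norm at most $K<m^2$. The hypotheses of Proposition 4 therefore hold.

A vector $w$ lies in $\Pi_l$ exactly when, for some $g\in[0,1]$,

$$w_k\ge\begin{cases}\varphi(g)&k\le l,\ k\text{ odd}\\ 1-g&k\le l,\ k\text{ even}\\ k-l&k>l.\end{cases}$$

Let $\alpha\ge0$ with $\alpha_1>0$. Let $X_l$ and $Y_l$ be the sums of $\alpha_k$ over even $k\le l$ and odd $k\le l$, respectively. Suppose that

$$4^NX_l/Y_l\ \text{ is an odd integer less than }2\cdot4^N\qquad(l=2,\dots,K).\tag{11}$$

Minimizing $\alpha w$ over $\Pi_l$ amounts to minimizing $Y_l\varphi(g)+X_l(1-g)$. For $l\ge2$, the ratio $X_l/Y_l$ is a slope of $\varphi$, so the minimizers form an interval of positive length. The optimal face of $\Pi_l$ thus contains a segment with direction $d^l$, where

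$$d^l_k=\begin{cases}X_l&k\le l,\ k\text{ odd}\\ -Y_l&k\le l,\ k\text{ even}\\ 0&k>l.\end{cases}$$

The last nonzero entry of $d^l$ is in position $l$, so $d^2,\dots,d^K$ are linearly independent. Hence $\alpha$ exposes a facet of $\Pi_0+\dots+\Pi_K$. By Proposition 4, it remains to choose vectors satisfying (11).

i. For the displayed vector, $Y_l=4^N$, and $X_l$ is odd and at most $1+2N2^N<2\cdot4^N$. Different $\beta$ give nonproportional vectors, and therefore different facets.

ii. Let $B=2\cdot4^N-1$. Define $\alpha\ge0$ through its partial sums

$$X_{2i}=B^i,\qquad Y_{2i-1}=4^NB^{i-1}\qquad(i=1,\dots,N+1).$$

The quotient in (11) is $B$ for even $l$ and $1$ for odd $l$. Finally, $\alpha_K/\alpha_2=B^{N-1}(B-1)\ge4^{N^2}$. ■

Propositions 2 and 5 together give the following.

**Corollary 1.** *On $H_m$, both $\mathcal P^C$ and $\mathcal P^C_*$ have $2^{\Theta(n^2)}$ facets. In a complete description with integer toll coefficients, coefficients of size $2^{\Theta(n^2)}$ are necessary and sufficient. No choice of costs gives a larger order in either exponent.*

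The next corollary uses the face counting arguments of Goemans [10] and Conforti et al. [5].

**Corollary 2.** *Every linear extended formulation of an admissible polyhedron of $H_m$ has $\Omega(n^2)$ inequalities. If it has polynomially many inequalities, it has $\Omega(n^2/\log n)$ variables.*

**Proof.** Distinct facets have distinct faces of the extension as preimages. A polyhedron with $f$ inequalities in $v$ variables has at most $\min\{2^f,(f+1)^v\}$ nonempty faces, since each is obtained by making at most $v$ inequalities tight. Thus $f\ge N^2$ and $v\log_2(f+1)\ge N^2$. ■

Among formulations of polynomial size, keeping a copy of the whole toll vector for each choice of the user is therefore optimal in the number of variables, up to a logarithmic factor.

### 5.2. Universality

The *dominant* of a set in $\mathbb R^K$ is its sum with $\mathbb R^K_+$.

**Proposition 6.** *Let $E\subseteq[0,1]^d$ be a nonempty polytope, defined by integer inequalities whose coefficients and right-hand sides have absolute sum at most $W$. Let $\mathcal D$ be the dominant of its projection on the first $K$ coordinates. There is an absolute constant $C'$ such that, for $m\ge C'W$, the highway $H_m$ has $K$ arcs with the following property. In every admissible polyhedron, each facet normal of $\mathcal D$ occurs as the vector of toll coefficients of a facet on these arcs.*

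**Proof.** Use a single stage, with hidden variables $h\in E$ and the rows $w_k\ge h_k$ and $w_k\ge\theta$ for $k\le K$. Since $E$ is bounded, $K\le d\le W$, so the width is at most $5W$. Take $\theta_0=1$ and $\theta_1=0$. Then $R(\theta_0)=(\mathbf 1+\mathbb R^K_+)\times E$ and $\Pi_1=\mathcal D$, and all vertices have entries in $[0,1]$. As $\Pi_0+\Pi_1$ is a translate of $\mathcal D$, Proposition 4 gives the result. ■

For example, the cut dominant [6] of a graph on $r$ vertices has such a description with $W=O(r^3)$. It is obtained by applying the construction of Balas to $r-1$ minimum cut linear programs with a common source. A list of the facets of $\mathcal P^C$ for all $H_m$ would thus contain the facet normals of the cut dominant of every graph.

## 6. CONCLUSION

The complete description found by Heilporn et al. has no counterpart of comparable size once Triangle and Monotonicity inequalities are imposed. For one commodity on an almost uniform highway, with costs of $O(\log n)$ bits, a description needs $2^{\Theta(n^2)}$ inequalities and toll coefficients of $\Theta(n^2)$ bits.

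These results are asymptotic and concern exact descriptions. The single commodity problem remains easy to optimize, and simple inequalities may still be effective in computation. Two questions remain open here. The least number of inequalities in an extended formulation for $H_m$ lies between $\Omega(n^2)$ and $O(n^{5/2})$. Also, our proof uses the one longer segment of $H_m$, and does not decide whether the same bounds hold when all segments are equal.
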